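\documentclass[12pt]{iopart}
\usepackage{amsthm}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{bm}

\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ba}{\bm{a}}
\newcommand{\be}{\bm{e}}
\newcommand{\bmm}{\bm{m}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bone}{\bm{1}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\btheta}{\bm{\theta}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A short proof of relaxation and freezing for interacting Bessel processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Andraus, Katori and Miyashita on interacting Bessel processes with inverse temperature $\beta>0$ and index $\nu\geq-1/2$. The theorem says that the time-scaled process relaxes to a $\beta$-Laguerre ensemble, and that for any fixed initial distribution the scaled particles freeze at the square roots of the Laguerre zeroes as $\beta\to\infty$. Starting from the known transition density, we use one ordinary differential equation and one integration by parts. No series expansion or asymptotic formula is needed, and the constants in our bounds do not depend on $\beta$ or $\nu$. For initial densities of $N$ particles that decay like $|\bx|^{-N-\eta}$, we determine the exact order of the relaxation error, locally uniformly and in total variation. This gives the originally stated order $t^{-\eta/4}$ for $0<\eta\leq4$, and shows that for $\eta>4$ it must be replaced by $t^{-1}$. The same bounds give the limit $\nu\to\infty$.
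\end{abstract}

\maketitle

\section{Introduction}\label{intro}

The interacting Bessel process $\bY(t)=(Y_1(t),\ldots,Y_N(t))$ describes $N$ diffusing particles on a half-line, pushed away from one another and from the origin by logarithmic potentials. Its state space is the closure $\bar C$ of the chamber $C=\{\bx\in\RR^N:0<x_1<\cdots<x_N\}$, the walls are reflecting, and its generator is
\begin{equation}\label{generator}
\frac12\sum_{i=1}^N\frac{\partial^2}{\partial x_i^2}+\frac{\beta}{2}\sum_{i=1}^N\Bigg[\frac{2\nu+1}{2x_i}+\sum_{j:j\neq i}\frac{2x_i}{x_i^2-x_j^2}\Bigg]\frac{\partial}{\partial x_i},
\end{equation}
with $\beta>0$ and $\nu\geq-1/2$. It is also known as the radial Dunkl process of type $B$. Its transition probability density (TPD) $p(t,\by|\bx)$ is an elementary factor times a generalized Bessel function \cite{rosler98,roslervoit98}.

Andraus, Katori and Miyashita \cite{akm14} studied this process for large $\beta$ and for large $\nu$. Their main result, Theorem~1 of \cite{akm14}, has two parts. The first is that the density of $\bY(t)/\sqrt{\beta t}$ relaxes to a steady state, with a relative error $O(t^{-\eta/4})$ if the initial density decays like $|\bx|^{-N-\eta}$. This steady state peaks at the vector $\bz$ of square roots of the zeroes of a Laguerre polynomial. The second is that $\bY(t)/\sqrt\beta$ tends to $\sqrt t\,\bz$ as $\beta\to\infty$, whatever the initial distribution. Their derivation goes through the Jack polynomial expansion of Dunkl's intertwining operator, the limits of this operator and of the generalized Bessel function, R\"osler's positivity theorem \cite{rosler99}, a Selberg integral, Stirling's formula and the discriminant of the Laguerre polynomials.

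Several later works return to these statements. Andraus and Miyashita \cite{am15} treated general root systems by expanding the Dunkl kernel, and found that the correction decays like $t^{-1}$ for a symmetrized starting point. Voit \cite{voit19} proved a central limit theorem that implies the freezing limit. It extends a result of Dumitriu and Edelman \cite{de05} to arbitrary initial distributions, by means of the limit of the generalized Bessel function from \cite{akm14}. Andraus and Voit \cite{av19} used stochastic differential equations for starting points of order $\sqrt\beta$ inside $C$. Nakano, Trinh and Wang \cite{ntw26} obtained freezing limits of whole trajectories from It\^o's formula for the elementary symmetric polynomials and estimates of the martingale parts. These last three papers concern the limit of infinite coupling, where they give information on fluctuations or trajectories that we do not pursue.

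In this paper we derive both parts of the theorem from inequalities that hold for all values of the parameters. The main point is that the limit of the generalized Bessel function is not needed. For freezing, it is enough that the logarithmic gradient of this function is bounded independently of $\beta$. The initial condition then acts as a bounded force on a system in a uniformly convex potential, and one integration by parts gives
\begin{equation}\label{meansquare}
\int_C|\by-\sqrt{\beta t}\,\bz|^2\,p(t,\by|\bx)\ud\by\leq|\bx|^2+2Nt.
\end{equation}
For relaxation, it is enough to add that the function lies between $1$ and $\exp(|\bx|^2|\by|^2/2)$. This gives the exact order of the error. It confirms the exponent in \cite{akm14} for $\eta\leq4$, improves it for $\eta<4$, and shows that it is incorrect for $\eta>4$.

Section~\ref{results} states the results and compares them with those of \cite{akm14}. Section~\ref{bessel} recalls the TPD and gives the bounds on the generalized Bessel function. The theorems are proved in Section~\ref{proofs}, and Section~\ref{conclusions} contains some final comments. Two short appendices prove the bounds and locate the peak of the steady state.

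\section{Main results}\label{results}

Throughout, $N\geq1$, $\beta>0$, $\nu\geq-1/2$ and $\alpha=\nu-1/2$. The initial distribution $\mu$ is any probability measure on $\bar C$, and
\begin{equation}
f(t,\by)=\int p(t,\by|\bx)\,\mu(\mathrm{d}\bx)
\end{equation}
is the density of $\bY(t)$ on $C$. We write $W$ for the group of signed permutations of the coordinates. Define the $W$-invariant function
\begin{equation}\label{psi}
\psi(\by)=\frac1Z\,\rme^{-|\by|^2/2}\prod_{i=1}^N|y_i|^{\beta(\alpha+1)}\prod_{i<j}|y_j^2-y_i^2|^\beta,
\end{equation}
where the first product is $1$ if $\alpha=-1$, and $Z$ is chosen so that $\int_C\psi\ud\by=1$. In the variables $y_i^2$ this is a $\beta$-Laguerre ensemble \cite{de02}. The memory of the initial distribution will be measured by
\begin{equation}
D(t)=\int\min\{1,|\bx|^2/t\}\,\mu(\mathrm{d}\bx),
\end{equation}
which tends to zero as $t\to\infty$ for every $\mu$.

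\subsection{Relaxation and the freezing regime}

Let $0\leq s_1<\cdots<s_N$ be the zeroes of the Laguerre polynomial $L_N^{(\alpha)}$ \cite{szego}, let $\bz=(\sqrt{s_1},\ldots,\sqrt{s_N})$, and set
\begin{equation}
F(\bu)=|\bu|^2-(\alpha+1)\sum_{i=1}^N\log u_i^2-2\sum_{i<j}\log|u_j^2-u_i^2|.
\end{equation}

\begin{theorem}\label{thmbeta}
{\rm(i)} For all $t>0$ and $\bu\in C$,
\begin{equation}\label{steadybeta}
f(t,\sqrt{\beta t}\,\bu)(\beta t)^{N/2}=c\,\rme^{-\beta F(\bu)/2}\,[1+\varepsilon_t(\sqrt\beta\,\bu)],
\end{equation}
where $c\,\rme^{-\beta F/2}$ is a probability density whose only maximum in $\bar C$ is at $\bz$. The error satisfies
\begin{eqnarray}
-D(t)\leq\varepsilon_t(\by)\leq\rme^{|\by|^2/2}D(t),\qquad\int_C|\varepsilon_t|\,\psi\ud\by\leq2D(t),\label{upper}\\
\varepsilon_t(\by)\leq-D(t)/5\qquad\mbox{if }|\by|^2\leq1/2.\label{sharp}
\end{eqnarray}

{\rm(ii)} Suppose that $\mu\{|\bx|>r\}\leq Mr^{-\eta}$ for some $M,\eta>0$ and all $r>0$. Then, as $t\to\infty$,
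\begin{equation}\label{rates}
D(t)=\left\{\begin{array}{ll}
O(t^{-\eta/2})&\mbox{if }\eta<2,\\
O(t^{-1}\log t)&\mbox{if }\eta=2,\\
O(t^{-1})&\mbox{if }\eta>2.
\end{array}\right.
\end{equation}
In particular, if $\eta\leq4$ then $D(t)\leq Kt^{-\eta/4}$ for all $t>0$, with $K$ depending only on $M$ and $\eta$.

{\rm(iii)} For any fixed $\nu$, $\mu$ and $t>0$, $\bY(t)/\sqrt\beta$ converges in distribution to $\sqrt t\,\bz$ as $\beta\to\infty$. Equivalently, if $f(t,\cdot)$ is extended to $\RR^N$ by $W$-invariance, then in the sense of weak convergence
\begin{equation}\label{freezebeta}
\lim_{\beta\to\infty}f(t,\sqrt\beta\,\bv)\beta^{N/2}\ud\bv=\sum_{\rho\in W}\delta^{(N)}(\bv-\sqrt t\,\rho\bz)\ud\bv.
\end{equation}
\end{theorem}

Let us compare this with Theorem~1 of \cite{akm14}. The function $F$ used there differs from ours by a constant, which is absorbed in $c$. A density that decays like $|\bx|^{-N-\eta}$ satisfies the hypothesis of (ii). The lower bounds on $\beta$ and $t$ and the Riemann integrability assumed there are not needed. The relative error $O(t^{-\eta/4})$ is derived in \cite{akm14} for expectations of test functions. For $\eta\leq4$, \eref{upper} gives this order of error for every bounded test function, and also for the density itself, locally uniformly in $\bu$. It cannot be uniform over all of $C$; see the remark in Section~\ref{proofbeta}.

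The restriction $\eta\leq4$ cannot be removed, because {\it the error term stated in \cite{akm14} is false for $\eta>4$}. Indeed, $tD(t)$ is non-decreasing, so $D(t)\geq D(1)/t$ for $t\geq1$, and $D(1)>0$ unless $\mu$ is the point mass at the origin. By \eref{sharp}, the error is then at least of order $t^{-1}$ at every point with $\beta|\bu|^2\leq1/2$, and for non-negative test functions supported there. Thus $t^{-1}$ is the exact order for all $\eta>2$.

\subsection{The regime of large $\nu$}

Write $\bone=(1,\ldots,1)$ and $\tilde F(\bu)=|\bu|^2-\beta\sum_i\log u_i^2$.

\begin{theorem}\label{thmnu}
For $\nu>0$, $t>0$ and $\bu\in C$,
\begin{equation}\label{steadynu}
\fl f(t,\sqrt{\nu t}\,\bu)(\nu t)^{N/2}=\tilde c\,\rme^{-\nu\tilde F(\bu)/2}\prod_{i=1}^Nu_i^{\beta/2}\prod_{i<j}|u_j^2-u_i^2|^\beta\,[1+\varepsilon_t(\sqrt\nu\,\bu)],
\end{equation}
where $\tilde c$ is a normalization constant and $\varepsilon_t$ is as in Theorem~\ref{thmbeta}. Let $\nu\to\infty$ with $\beta$, $\mu$ and $t$ fixed. Then the peak of the steady state in \eref{steadynu} tends to $\sqrt\beta\,\bone$, and $\bY(t)/\sqrt\nu$ converges in distribution to $\sqrt{\beta t}\,\bone$.
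\end{theorem}

This corresponds to Theorem~2 of \cite{akm14}, with the same correction for $\eta>4$. The factor $\prod_iu_i^{\beta/2}$ is absent there. It does not change the limiting point, but it is part of the steady state at every finite $\nu$.

\section{The generalized Bessel function of type $B$}\label{bessel}

The positive roots of type $B$ are the basis vectors $\be_i$, with multiplicity $k(\be_i)=\beta(\alpha+1)/2$, and the vectors $\be_j\pm\be_i$ for $i<j$, with multiplicity $k(\be_j\pm\be_i)=\beta/2$. Sums over $\ba$ will run over these roots, and $\sigma_{\ba}\in W$ is the reflection in the hyperplane orthogonal to $\ba$. The Dunkl operators are
\begin{equation}\label{dunklop}
T_i\varphi(\by)=\frac{\partial\varphi}{\partial y_i}(\by)+\sum_{\ba}k(\ba)\,a_i\,\frac{\varphi(\by)-\varphi(\sigma_{\ba}\by)}{\ba\cdot\by}.
\end{equation}

From Dunkl theory we take only the formula for the TPD and the basic properties of the kernel that appears in it. The Dunkl kernel \cite{dunkl91,dejeu93} is a real analytic function $E:\RR^N\times\RR^N\to\RR$ such that, with $T_i$ acting on $\by$,
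\begin{equation}\label{kernel}
T_iE(\bx,\by)=x_iE(\bx,\by),\qquad E(\bx,\bzero)=1.
\end{equation}
It satisfies $E(\rho\bx,\rho\by)=E(\bx,\by)$ for $\rho\in W$, and $E(s\bx,\by)=E(\bx,s\by)$ for $s\in\RR$. Let $\langle\cdot\rangle$ denote the average over $\rho\in W$. The generalized Bessel function is $J(\bx,\by)=\langle E(\rho\bx,\by)\rangle$. For $\bx\in\bar C$ and $t>0$, the TPD is the following probability density on $C$ \cite{rosler98,roslervoit98}:
\begin{equation}\label{tpd}
p(t,\by|\bx)=t^{-N/2}\,\psi\Big(\frac{\by}{\sqrt t}\Big)\,\rme^{-|\bx|^2/2t}\,J\Big(\frac{\bx}{\sqrt t},\frac{\by}{\sqrt t}\Big).
\end{equation}
This formula is also the starting point of \cite{akm14}. All that we need to know about the size of $J$ is the following.

\begin{proposition}\label{bounds}
For all $\bx,\by\in\RR^N$,
\begin{equation}
\fl 1\leq J(\bx,\by)\leq\min\big\{\rme^{|\bx||\by|},\rme^{|\bx|^2|\by|^2/2}\big\},\qquad|\nabla_{\by}\log J(\bx,\by)|\leq|\bx|.
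\end{equation}
\end{proposition}

These inequalities can be read off from R\"osler's integral representation of $E$ \cite{rosler99}, but they are much easier than that theorem. In \ref{appbounds} we derive them directly from \eref{kernel}.

\section{Proofs of Theorems}\label{proofs}

\subsection{Proof of Theorem~\ref{thmbeta}}\label{proofbeta}

We use two lemmas. The first is Stieltjes' classical description of the Laguerre zeroes (\cite{szego}, Section~6.7), and its proof is recalled in \ref{applaguerre}.

\begin{lemma}\label{peak}
The maximum of $\psi$ over $\RR^N$ is attained at exactly one point of $\bar C$, namely $\sqrt\beta\,\bz$. Moreover, if $N+\alpha>0$ then $|\bz-\sqrt{N+\alpha}\,\bone|^2\leq N(N-1)$.
\end{lemma}

The second adapts the standard bound on the mean square distance from the mode of a strongly log-concave distribution (see, e.g., \cite{dm19}).

\begin{lemma}\label{localization}
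Inequality \eref{meansquare} holds for all $\bx\in\bar C$ and $t>0$.
\end{lemma}

\begin{proof}
By the scaling in \eref{tpd} we may take $t=1$. We use polar coordinates $\by=\bmm+r\btheta$ centred at $\bmm=\sqrt\beta\,\bz$. Since $C$ is open and convex and $\bmm\in\bar C$, each ray that meets $C$ does so for $r$ in an interval $0<r<r_{\btheta}\leq\infty$. Fix such a ray.

Because $\psi(\bmm)>0$, the function $g(r)=\log\psi(\bmm+r\btheta)$ is smooth on $[0,r_{\btheta})$, and $g'(0)=0$ by Lemma~\ref{peak}. In \eref{psi}, the Gaussian contributes $-1$ to $g''$. The rest is a product of positive powers of absolute values of linear forms, and each of these contributes a non-positive amount. Hence $g'(r)\leq-r$. By \eref{tpd} and the gradient bound of Proposition~\ref{bounds}, $q(r)=p(1,\bmm+r\btheta|\bx)$ satisfies
\begin{equation}
r\,\frac{q'(r)}{q(r)}\leq-r^2+r|\bx|\leq\frac{|\bx|^2-r^2}{2}.
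\end{equation}
Therefore, for $0<R<r_{\btheta}$,
\begin{equation}
\fl 0\leq R^Nq(R)=\int_0^R(Nq+rq')\,r^{N-1}\ud r\leq\frac12\int_0^R(2N+|\bx|^2-r^2)\,q\,r^{N-1}\ud r.
\end{equation}
Move the term containing $r^2$ to the left, let $R$ increase to $r_{\btheta}$, and integrate over $\btheta$. As $p(1,\cdot|\bx)$ has total mass one, the result is \eref{meansquare}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmbeta}]
(i) Integrating \eref{tpd} against $\mu$ gives
\begin{equation}\label{ratio}
\fl f(t,\sqrt t\,\by)\,t^{N/2}=\psi(\by)[1+\varepsilon_t(\by)],\qquad\varepsilon_t(\by)=\int\Big[\rme^{-|\bx|^2/2t}J\Big(\frac{\bx}{\sqrt t},\by\Big)-1\Big]\mu(\mathrm{d}\bx).
\end{equation}
Since $\beta^{N/2}\psi(\sqrt\beta\,\bu)=c\,\rme^{-\beta F(\bu)/2}$, this is \eref{steadybeta}, and Lemma~\ref{peak} locates the maximum.

Put $b=|\bx|/\sqrt t$ and let $H$ be the integrand in \eref{ratio}. We bound $H$ with Proposition~\ref{bounds} and the convexity of the exponential function:
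\begin{equation}
\begin{array}{ll}
H\geq\rme^{-b^2/2}-1\geq-\min\{1,b^2\}&\mbox{always},\\[2pt]
H\leq\rme^{b^2|\by|^2/2}-1\leq b^2\,\rme^{|\by|^2/2}&\mbox{if }b\leq1,\\[2pt]
H\leq\rme^{b|\by|-b^2/2}\leq\rme^{|\by|^2/2}&\mbox{if }b\geq1,\\[2pt]
H\leq\rme^{-b^2/4}-1\leq-(1-\rme^{-1/4})\min\{1,b^2\}\quad&\mbox{if }|\by|^2\leq1/2.
\end{array}
\end{equation}
Integrating against $\mu$, and noting that $1-\rme^{-1/4}>1/5$, we obtain the pointwise bounds in \eref{upper} and \eref{sharp}. Both $\psi$ and $\psi(1+\varepsilon_t)$ are probability densities on $C$, so
\begin{equation}
\int_C|\varepsilon_t|\,\psi\ud\by=2\int_C\max\{-\varepsilon_t,0\}\,\psi\ud\by\leq2D(t).
\end{equation}

(ii) The estimates \eref{rates} follow from
\begin{equation}
D(t)=\frac1t\int_0^t\mu\{|\bx|^2>s\}\ud s\leq\frac1t\int_0^t\min\{1,Ms^{-\eta/2}\}\ud s.
\end{equation}
If $\eta\leq4$, the right-hand side is $O(t^{-\eta/4})$ for $t\geq1$. For $t\leq1$ we have $D(t)\leq1\leq t^{-\eta/4}$.

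(iii) For $\delta>0$, Lemma~\ref{localization} and Chebyshev's inequality give
\begin{equation}\label{chebyshev}
\mathbb{P}\Big\{\Big|\frac{\bY(t)}{\sqrt\beta}-\sqrt t\,\bz\Big|>\delta\Big\}\leq\int\min\Big\{1,\frac{|\bx|^2+2Nt}{\beta\delta^2}\Big\}\,\mu(\mathrm{d}\bx).
\end{equation}
The vector $\bz$ does not depend on $\beta$, and the right-hand side tends to zero by dominated convergence. Summing the limit over the chambers $\rho C$, $\rho\in W$, gives \eref{freezebeta}.
\end{proof}

{\it Remark:} the identity $J(\bx,s\by)=J(s\bx,\by)$ and the normalization of \eref{tpd} give
\begin{equation}
\int_C[1+\varepsilon_t(s\by)]\,\psi(\by)\ud\by=\int\rme^{(s^2-1)|\bx|^2/2t}\,\mu(\mathrm{d}\bx),\qquad s>0.
\end{equation}
Letting $s\to\infty$ shows that $\varepsilon_t$ is unbounded on $C$ unless $\mu$ is the point mass at the origin. So the pointwise upper bound in \eref{upper} has to depend on $\by$.

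\subsection{Proof of Theorem~\ref{thmnu}}

Equation~\eref{steadynu} is \eref{ratio} with $\by=\sqrt\nu\,\bu$. By Lemma~\ref{peak}, the peak of the steady state is at $\sqrt{\beta/\nu}\,\bz$, and $\bz/\sqrt\nu\to\bone$ because $(N+\alpha)/\nu\to1$. As in \eref{chebyshev}, Lemma~\ref{localization} gives
\begin{equation}
\fl\mathbb{P}\Big\{\Big|\frac{\bY(t)}{\sqrt\nu}-\sqrt{\beta t}\,\frac{\bz}{\sqrt\nu}\Big|>\delta\Big\}\leq\int\min\Big\{1,\frac{|\bx|^2+2Nt}{\nu\delta^2}\Big\}\,\mu(\mathrm{d}\bx),
\end{equation}
which tends to zero as $\nu\to\infty$. Hence $\bY(t)/\sqrt\nu\to\sqrt{\beta t}\,\bone$ in distribution.\hfill$\square$

\section{Concluding Remarks}\label{conclusions}

Relaxation and freezing both follow from bounds on $J$ that contain neither $\beta$ nor $\nu$. The constant $Z$ and the minimum value of $F$ never had to be computed, because we used only that the TPD has mass one. This is why the Selberg integral, Stirling's formula and the Laguerre discriminant drop out together with the Jack polynomials.

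The two limiting regimes are consequences of the single inequality \eref{meansquare}: the root mean square distance from $\bY(t)$ to $\sqrt{\beta t}\,\bz$ stays bounded, however $\beta$ and $\nu$ vary. The inequality does not identify the limiting fluctuations, which differ between the two regimes and are described in \cite{de05,voit19}.

\appendix

\section{Proof of Proposition~\ref{bounds}}\label{appbounds}

We restrict \eref{kernel} to a ray and obtain a system of ordinary differential equations indexed by $W$. This device is well known in the study of the growth of $E$ \cite{dejeu93,rdj02,langen26}.

Fix $\bx$ and $\by$, and set $\varphi_\rho(s)=E(\rho\bx,s\by)$ and $c_\rho=\rho\bx\cdot\by$, so that $\varphi_\rho(0)=1$ and $|c_\rho|\leq|\bx||\by|$. Evaluate \eref{kernel} at $(\rho\bx,s\by)$, multiply by $y_i$ and sum over $i$. Since $E(\rho\bx,s\sigma_{\ba}\by)=\varphi_{\sigma_{\ba}\rho}(s)$, we find
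\begin{equation}\label{system}
\varphi_\rho'=c_\rho\varphi_\rho+\frac1s\sum_{\ba}k(\ba)\,(\varphi_{\sigma_{\ba}\rho}-\varphi_\rho),\qquad s>0,
\end{equation}
first when no $\ba\cdot\by$ vanishes, and then for all $\by$ by continuity.

{\it Positivity.} Suppose that $s_0>0$ is the first point at which some $\varphi_\rho$ vanishes. On $[s_0/2,s_0]$ all of these functions are non-negative, so \eref{system} gives $\varphi_\rho'\geq-A\varphi_\rho$ for a constant $A$. Then $\rme^{As}\varphi_\rho(s)$ is non-decreasing there and $\varphi_\rho(s_0)>0$, a contradiction. Hence $E>0$.

{\it The gradient.} The function $J(\bx,\cdot)$ is $W$-invariant, so $T_i$ acts on it as $\partial/\partial y_i$. By \eref{kernel}, $\nabla_{\by}J=\langle E(\rho\bx,\by)\,\rho\bx\rangle$, which has norm at most $|\bx|J$. This is the gradient bound. Integrating it from $\by=\bzero$ gives $J\leq\rme^{|\bx||\by|}$.

{\it The remaining two bounds.} For every $\bv\in\RR^N$,
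\begin{equation}\label{reflectionsum}
\sum_{\ba}k(\ba)(\bv-\sigma_{\ba}\bv)=\kappa\bv,\qquad\kappa=\beta(N+\alpha)\geq0.
\end{equation}
Indeed, the root $\be_i$ contributes $\beta(\alpha+1)v_i\be_i$, and the two roots $\be_j\pm\be_i$ together contribute $\beta(v_i\be_i+v_j\be_j)$. (This standard identity also determines the intertwining operator on linear functions; compare Lemma~2 of \cite{am15}.)

Let $h(s)=J(\bx,s\by)=\langle\varphi_\rho(s)\rangle$. Averaging \eref{system} over $\rho$ cancels the differences and leaves $h'=\langle c_\rho\varphi_\rho\rangle$. In particular $h'(0)=0$, because $c_{-\rho}=-c_\rho$. Now multiply \eref{system} by $c_\rho$ and average again. The substitution $\rho\to\sigma_{\ba}\rho$ and \eref{reflectionsum} with $\bv=\rho\bx$ give
\begin{equation}
\fl h''=\langle c_\rho^2\varphi_\rho\rangle+\frac1s\Big\langle\varphi_\rho\sum_{\ba}k(\ba)(c_{\sigma_{\ba}\rho}-c_\rho)\Big\rangle=\langle c_\rho^2\varphi_\rho\rangle-\frac{\kappa}{s}\,h'.
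\end{equation}
Multiplying by $s^\kappa$ and integrating, we obtain
\begin{equation}
h'(s)=\int_0^s(r/s)^\kappa\,\langle c_\rho^2\varphi_\rho(r)\rangle\ud r.
\end{equation}
The integrand lies between $0$ and $|\bx|^2|\by|^2h(r)$. So $h$ is non-decreasing, and consequently $0\leq h'(s)\leq s|\bx|^2|\by|^2h(s)$. Integrating $h'/h$ over $[0,1]$ gives $1\leq J\leq\rme^{|\bx|^2|\by|^2/2}$.\hfill$\square$

\section{The zeroes of the Laguerre polynomials}\label{applaguerre}

We prove Lemma~\ref{peak} by Stieltjes' argument \cite{szego}, which is also used in \cite{akm14}. The function $\psi$ is continuous, $W$-invariant and vanishes at infinity, so it attains its maximum over $\RR^N$ at some point of $\bar C$. Let $\bmm$ be any such point and put $r_i=m_i^2/\beta$. Since $\psi(\bmm)>0$, the $r_i$ are distinct and $\log\psi$ is smooth near $\bmm$, also when $\alpha=-1$. The vanishing of $y_i\,\partial\log\psi/\partial y_i$ at $\bmm$ reads
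\begin{equation}\label{stieltjes}
r_i=\alpha+1+\sum_{j:j\neq i}\frac{2r_i}{r_i-r_j},\qquad i=1,\ldots,N.
\end{equation}
With $P(s)=\prod_j(s-r_j)$, the sum equals $r_iP''(r_i)/P'(r_i)$. Thus the polynomial
\begin{equation}
sP''+(\alpha+1-s)P'+NP
\end{equation}
vanishes at the $N$ points $r_i$. Its degree is less than $N$, so it is zero, and $P$ solves Laguerre's equation. The operator in this equation maps $s^n$ to $(N-n)s^n$ plus lower terms, so there is only one monic solution of degree $N$. Hence $P$ is a multiple of $L_N^{(\alpha)}$, $r_i=s_i$, and $\bmm=\sqrt\beta\,\bz$.

The last assertion of the lemma is needed only for Theorem~\ref{thmnu}. Summing \eref{stieltjes} over $i$, first as it stands and then after multiplication by $r_i$, gives
\begin{equation}
\sum_is_i=N(N+\alpha),\qquad\sum_is_i^2=(2N+\alpha-1)N(N+\alpha).
\end{equation}
Therefore, when $N+\alpha>0$,
\begin{equation}
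\sum_i\big(\sqrt{s_i}-\sqrt{N+\alpha}\big)^2\leq\sum_i\frac{(s_i-N-\alpha)^2}{N+\alpha}=N(N-1),
\end{equation}
which completes the proof.\hfill$\square$

\end{document}
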